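# Discriminative Sequential Pattern Sampling: A Quadratic Lower Bound under the Formula-SAT Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diop, Diop, Giacometti, Li and Soulet extend sequential pattern sampling to discriminativity by running a dynamic program on every pair of a positive and a negative sequence. They suggest that an indirect sampler could remove this bottleneck. We prove that it cannot in the worst case, assuming that satisfiability of Boolean formulas admits no exponential improvement over exhaustive search. For datasets $\mathcal S^+,\mathcal S^-$ of sequences of length at most $L$, no algorithm draws even one pattern polynomially faster than $|\mathcal S^+||\mathcal S^-|L^2$, even with total variation error $1/2$. Two items suffice for any fixed rational exponential decay, or for a maximum norm given in the input. Three items suffice for the constant and area utilities. An exact sampler matches the bound for the decay, constant and area utilities on fixed alphabets. Under the same hypothesis, deciding whether one binary word contains all subsequences of length at most $M$ of another takes essentially quadratic time, although equality of the two sets is decidable in linear time.

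**Keywords:** Pattern Sampling, Sequential Data, Discriminativity, Conditional Lower Bounds

## 1. Introduction

Pattern sampling replaces the enumeration of patterns by random draws weighted by an interestingness measure. Diop et al. [1] brought this approach to sequential data, with frequency multiplied by a utility that depends on the norm of the pattern. Their preprocessing is linear in the number of sequences.

For labeled data, the natural measure is *discriminativity*, which rewards patterns that occur in positive sequences and are absent from negative ones. Section 6 of [1] handles it by counting common subsequences. For sequences of items and maximum norm $M$, this takes $O(|\mathcal S^+||\mathcal S^-|L^2M^2)$ operations. The authors point to coupling from the past [3] as a way to avoid enumerating the pairs.

There are reasons to expect a faster method. A sampler need not compute any count, and a small bias is often acceptable. Moreover, a shortest subsequence that occurs in exactly one of two binary words can be found in linear time [6]. We show that the quadratic cost is nevertheless inherent, under a hypothesis on formula satisfiability stated in Section 3.2.

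Our contributions are the following:

- We prove that the whole product $|\mathcal S^+||\mathcal S^-|L^2$ is conditionally necessary, up to subpolynomial factors. This holds for every polynomial relation between the three parameters, for approximate samplers, and for the constant, area, decay and maximum norm utilities of [1]. In the last case, the maximum norm is part of the input.
- We obtain a conditional quadratic lower bound for the one-sided version of Simon's congruence on binary words.
- We match the lower bound on fixed alphabets by an exact sampler for the constant, area and decay utilities. With a maximum norm, we match it for finding a pattern of positive measure.

Section 2 reviews related work and Section 3 states the problem and the results. Section 4 proves them. Section 5 discusses their limits, and Section 6 concludes.

## 2. Related Work

### 2.1. Pattern sampling techniques

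The two-step procedure and its use for discriminativity are due to Boley et al. [2]. Boley, Moens and Gärtner [3] replace its table of tuples by coupling from the past. Both papers concern itemsets. Diop et al. [1] treat sequences by extending the counting formulas of Egho et al. [4], and frequency-based sampling of sequences was later adapted to streams [5]. We know of no earlier superlinear lower bound for discriminative sampling from sequences of items.

### 2.2. Comparing sets of subsequences

Simon's congruence holds between two words that have the same subsequences up to a given length. It can be tested in linear time, on binary alphabets [6] and on integer alphabets [7]; see the survey [8]. Day et al. [9] show that the containment problem is coNP-complete once gap constraints are added. Groote and Martens [10] give a conditional quadratic separation between preorder and equivalence for general deterministic transition systems. Our instances have no gap constraints, and the only automata available to us are the subsequence automata of words.

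### 2.3. Conditional lower bounds

Quadratic lower bounds for the longest common subsequence [11, 12] were first based on the Strong Exponential Time Hypothesis (SETH). They were later derived from weaker assumptions on formulas and branching programs [13, 14]. The distinction now matters, because subexponential algorithms for bounded-width CNF were reported in 2026 (see [16]). We do not assume SETH. To our knowledge, those algorithms give no fixed exponential saving for formulas of unrestricted polynomial size.

The first stage of our reduction borrows the two-corridor layout of Bringmann [15] and the recursive formula gadgets of [13, 14]. Its target is a special case of matching with gap constraints, a problem shown to be conditionally quadratic in [9]. What is new is the control on the number of partial matches, and two encodings under which matches carry almost all of the sampling probability.

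## 3. Problem Statement

### 3.1. Basic definitions

We consider sequences whose itemsets are singletons, and call them *words*. The norm of a word $w$ is its length $|w|$. Lower bounds for words also apply to sequences of itemsets.

We write $w\sqsubseteq v$ if $w$ is a subsequence of $v$. The set of subsequences of $v$ is $\phi(v)$, and $\Phi(v)=|\phi(v)|$. The *greedy embedding* matches each letter as early as possible, and it succeeds exactly when $w\sqsubseteq v$. Put
$$\mathcal D(s^+,s^-)=\phi(s^+)\setminus\phi(s^-).$$

**Definition 1 (Discriminativity [1]).** Let $\mathcal S^+,\mathcal S^-$ be multisets of words, and let $f:\mathbb N\to\mathbb R_{\ge0}$ be a utility. The weighted discriminativity of $w$ is
$$q_f(w)=f(|w|)\cdot \mathit{freq}(w,\mathcal S^+)\cdot\bigl(|\mathcal S^-|-\mathit{freq}(w,\mathcal S^-)\bigr),$$
where $\mathit{freq}(w,\mathcal S)$ is the number of words of $\mathcal S$ having $w$ as a subsequence.

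Thus $q_f(w)$ is $f(|w|)$ times the number of pairs $(s^+,s^-)$ with $w\in\mathcal D(s^+,s^-)$. Throughout, $L$ is the maximum length of an input word.

**Definition 2 (Weak sampler).** A weak sampler outputs one word. Whenever $q_f$ is not identically zero, the law of this word is within total variation distance $1/2$ of $q_f/\sum_wq_f(w)$. Its running time includes all preprocessing.

### 3.2. The complexity hypothesis

A *formula* is a binary tree of AND and OR gates whose leaves are literals. We use the word RAM model.

**Formula-SAT Hypothesis** (cf. [13, 14]). There is no $\varepsilon>0$ for which a bounded-error randomized algorithm decides satisfiability of formulas with $k$ variables and $z$ leaves in time $2^{(1-\varepsilon)k}z^{O(1)}$.

This is implied by the corresponding assumption for CNF formulas of polynomial size and unbounded width.

### 3.3. Main results

**Theorem 1 (Lower bound).** *Assume the Formula-SAT Hypothesis. Fix $\varepsilon>0$ and rationals $\sigma^+,\sigma^-\ge0$. In each of the following cases, no weak sampler runs in expected time*
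$$O\bigl(L^{\sigma^++\sigma^-+2-\varepsilon}\bigr)$$
*on all inputs with $|\mathcal S^+|\le L^{\sigma^+}$ and $|\mathcal S^-|\le L^{\sigma^-}$:*

*(a) two items and $f(\ell)=\mathbf 1[\ell\le M]$, where $M$ is part of the input;*

*(b) two items and $f(\ell)=\alpha^\ell$, for any fixed rational $\alpha\in(0,1)$;*

*(c) three items and either $f(\ell)=1$ or $f(\ell)=\ell$.*

*In case (a), the bound also holds for deciding whether $q_f$ is identically zero.*

Taking $\sigma^+=\sigma^-=0$ gives a statement about two words.

**Corollary 1.** *Under the Formula-SAT Hypothesis, for no $\varepsilon>0$ can the following be decided in time $O(L^{2-\varepsilon})$: given binary words $s^+,s^-$ and an integer $M$, is every subsequence of $s^+$ of length at most $M$ a subsequence of $s^-$?*

**Theorem 2 (Upper bound).** *On a fixed alphabet, the utilities in (b) and (c) have exact samplers with expected time $\tilde O(|\mathcal S^+||\mathcal S^-|L^2)$. For the utility in (a), one can find a pattern of positive measure, or report that none exists, in time $O(|\mathcal S^+||\mathcal S^-|L^2)$.*

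Here $\tilde O$ hides polylogarithmic factors.

## 4. From Formulas to Discriminative Patterns

### 4.1. Overview of the reduction

Section 4.2 turns a formula into the question of whether a walk with prescribed step lengths can avoid certain positions. We then encode the step lengths in a positive word and the positions in a negative word.

A sampler returns a typical pattern, so it is not enough for *some* pattern to describe a valid walk. Patterns that break the rules must have negligible total weight. We arrange that each violation costs a factor exponentially small in a parameter $R$, and that there are few valid ways to travel between two violations. Section 4.3 shows that these two facts suffice. Sections 4.4 and 4.5 give the encodings, and Section 4.6 completes the proofs.

### 4.2. Walks with few alternatives

**Definition 3 (Schedule, track, walk).** A *schedule* is a list of step lengths $l_1,\dots,l_n\ge2$, some of which are marked *flexible*. Flexible steps have length $2$, and no two are consecutive. Put $\lambda_i=l_1+\dots+l_i$.

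A *track* is an integer $m$ with a set $O\subseteq[1..m]$ of *open* positions. All other integers are *closed*.

A *walk* starting at $(i,j)$ is a sequence $j=j_i,j_{i+1},\dots,j_{i'}$ such that, for $i<r\le i'$, the position $j_r$ is open and $j_r-j_{r-1}=l_r$. If step $r$ is flexible, the difference may also be $l_r+1$. The walk is *complete* if it starts at $(0,0)$ and ends with $j_n=m$.

**Property 1.** *Let $F$ be a formula with $z\ge2$ leaves and $O(z)$ variables, split into groups $\chi^+,\chi^-,x,y$. Suppose that $x$ and $y$ each have $k_0$ variables, and put $N=2^{k_0}$. One can construct a schedule from each assignment of $\chi^+$ and a track from each assignment of $\chi^-$, each in time $Nz^{O(1)}$, such that:*

*(i) The numbers $n,m,|O|$, the set of flexible steps and the multiset of step lengths do not depend on the assignments. Moreover, $N\le n\le\lambda_n\le m\le Nz^{O(1)}$.*

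*(ii) A schedule and a track have a complete walk if and only if their two assignments extend to a satisfying assignment of $F$.*

*(iii) For each schedule and track, at most $B=2^{z^{O(1)}}$ walks have a given start and a given number of steps.*

*Proof.* We first build a maze on cells $(p,q)\in\mathbb Z^2$. A *path* visits only open cells, and each move increases $p$ (east) or $q$ (north) by one.

**Step 1: A door for the formula.** A door is a square $[0..s]^2$ whose cells are open, closed, or labeled by a literal. A labeled cell is open when its literal is true. We construct a door that has a path from $(0,0)$ to $(s,s)$ exactly when $F$ is true.

A literal is a single cell, with $s=0$. Given doors of sides $s_1,s_2$, put $s=s_1+s_2+2$.

- For AND, place their lower left corners at $(0,0)$ and $(s_1+2,s_1+2)$. Open the cells $(s_1+1,s_1)$, $(s_1+1,s_1+1)$ and $(s_1+2,s_1+1)$.
- For OR, place their lower left corners at $(0,s_2+2)$ and $(s_1+2,0)$. Open the remaining boundary cells of the large square.

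All other cells are closed. A path across the large square must cross both smaller doors from corner to corner in the first case, and either one of them in the second. By induction, the door for $F$ is correct and has $s=2z-2$.

**Step 2: The maze.** Put $\rho=s+4$, $\Pi=s+6$ and $K=\Pi N$. Let $\kappa$ be least with $2^\kappa>4K$.

A *tile* is a square $[0..\Pi-1]^2$ containing the door at $[0..s]\times[2..s+2]$. Its rows $0$ and $\rho$ are open, as are the cells $(0,1)$ and $(s,s+3)$. Its other cells are closed.

Tile the plane, and identify assignments of $x$ and $y$ with residues modulo $N$. In the tile with corner $(\Pi P,\Pi Q)$, evaluate the literals at
$$x\equiv P+Q,\qquad y\equiv\tau(P+Q)+Q\pmod N .$$
The integer $\tau$ is fixed in Step 3.

The *time* of a cell is $t=p+q$. The maze consists of three zones:

- For $0\le t\le K$, a cell is open if and only if $q\equiv0\pmod\Pi$ or $p\equiv0\pmod{2^\kappa}$.
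- For $K<t<3K$, cells follow the tiling.
- For $3K\le t\le4K$, a cell is open if and only if $q\equiv\rho\pmod\Pi$ or $p\equiv3K-\rho\pmod{2^\kappa}$.

The *target* is $(3K-\rho,K+\rho)$. A path from $(0,0)$ to the target has $q\equiv0\pmod\Pi$ at time $K$, and $q\equiv\rho\pmod\Pi$ at time $3K$. It therefore crosses a door, and some $(x,y)$ satisfies $F$.

Conversely, every $(x,y)$ occurs in a tile with $N\le P+Q<2N$ and $0\le Q<N$. If it satisfies $F$, go north to row $\Pi Q$, east to that tile, through its door, east to column $3K-\rho$, and north to the target.

We next count paths with an arbitrary given start and length. Within the first zone, north moves occur only in the open columns, of which a path meets at most one. These moves are therefore consecutive, and the same holds in the last zone. The middle zone allows at most $\Pi-2$ north moves, because row $\Pi-1$ of every tile is closed. Two further moves link the zones. So the north moves form at most $\Pi+2$ intervals, and the number of paths is at most
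$$(4K+2)^{2\Pi+4}.\tag{1}$$

Finally, describe a cell by $t$ and $\mu=\tau t+q$, so that $q=\mu-\tau t$ and $p=(\tau+1)t-\mu$. We claim that the closed cells form a union of
$$d=\Pi^2+4\Pi\kappa$$
products $T_r\times J_r$, where $T_r$ does not depend on $\chi^-$ and $J_r$ does not depend on $\chi^+$.

In the middle zone, fix $t$ and $\mu$ modulo $\Pi$. This fixes the position within the tile. Then $t$ determines $P+Q$, hence $x$, and $\mu$ determines $\tau(P+Q)+Q$, hence $y$. The cell carries a constant or a single literal, so one product describes the closed cells of this class.

In the first zone, a cell is closed when $\mu\not\equiv\tau t\pmod\Pi$ and the residues of $\mu$ and $(\tau+1)t$ modulo $2^\kappa$ differ in some bit. Fixing $\mu\bmod\Pi$, that bit, and its value in $\mu$ gives $2\Pi\kappa$ products. The last zone is treated in the same way. This proves the claim. Note that $d$ does not depend on $\tau$.

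**Step 3: The track and the schedule.** Put $H=5d$, $\Delta=10H$ and $\tau=4\Delta$. The position $\Delta b+r$, with $0\le r<\Delta$, has *block* $b$ and *residue* $r$.

Close residues $3H$ and $4H$ in every block. In block $\mu+2\Delta$, for each $r\in[1..d]$, close residue $5r-3$ if $\mu\in J_r$, and residue $5r-1$ otherwise. Leave the other positions open.

Call a residue *free* if it is outside $E=[1..H]\cup\{3H,4H\}$. Free residues are open in every block. Two facts hold modulo $\Delta$:

- **(A)** If $\delta\not\equiv0$, then $3H-\delta$ or $4H-\delta$ is free. Indeed, $r=3H$ is the only residue for which both $r$ and $r+H$ lie in $E$.
- **(B)** For every $\delta$, some $r$ makes $r$, $r+2$, $r+\delta-1$ and $r+\delta+2$ all free. Indeed, $4|E|<\Delta$.

We specify the schedule by listing the positions $\lambda_i$ in increasing order. It has a stage for each $t\in[0..4K]$, in three parts.

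1. *Alignment.* For $\delta=1,\dots,\Delta-1$, list the free residue from (A) in block $\tau t+2\delta$.
2. *Reading.* In block $\tau t+2\Delta$, list residue $0$. Then, for $r=1,\dots,d$, list residue $5r-3$ if $t\in T_r$ and $5r-2$ otherwise, followed by residue $5r$.
3. *Shifting*, omitted when $t=4K$. For $\delta=1,\dots,\Delta$, list the residue $r$ from (B) in block $\tau t+2\Delta+2\delta$, and follow it by a flexible step.

No other step is flexible. Put $m=\lambda_n+\Delta(K+\rho)$ and restrict the open positions to $[1..m]$. This restriction removes no complete walk.

Consider the *offset* $j_i-\lambda_i$ of a walk. It is constant during alignment and reading. By (A), alignment succeeds exactly when the offset is a multiple $\Delta q$ of $\Delta$. Reading then takes place in block $\tau t+q+2\Delta$, and succeeds exactly when the maze cell with time $t$ and row $q$ is open.

Shifting increases the offset by at most $\Delta$. To pass the next alignment, the walk must lengthen either none or all of the $\Delta$ flexible steps. By (B), both choices land only on open positions. They correspond to an east move and a north move. Complete walks thus correspond to paths from $(0,0)$ to the target, which proves (ii).

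An arbitrary walk follows a maze path, apart from an initial and a final piece with at most $\Delta$ flexible steps each. By (1), we obtain (iii) with $B=4^\Delta(4K+2)^{2\Pi+4}$.

For (i), changing $\chi^+$ only exchanges pairs of step lengths $(2,3)$ and $(3,2)$. Changing $\chi^-$ only exchanges closed residues $5r-3$ and $5r-1$. This preserves $|O|$, since $m$ has residue $H$. The size and time bounds follow because $\Pi,\Delta=z^{O(1)}$ and membership in $T_r$ and $J_r$ is decidable in time $z^{O(1)}$. ∎

### 4.3. Bounding the weight of invalid patterns

Fix a family of schedules and tracks given by Property 1.

**Definition 4 (Faithful encoding).** An encoding maps each schedule to a word $s^+$ and each track to a word $s^-$. For each pair, it declares some words of $\mathcal D(s^+,s^-)$ *tight*. It is *$\delta$-faithful for $f$* if there is a number $C>0$, the same for all pairs, such that:

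- a pair without a complete walk has no tight word;
- for a pair with a complete walk, the tight words have total utility at least $C/2$;
- for every pair, the other words of $\mathcal D(s^+,s^-)$ have total utility at most $\delta C$.

In both encodings, the words of $\mathcal D(s^+,s^-)$ will be the source-to-sink paths of an acyclic multigraph. Each edge has a nonnegative weight and is either *tight* or *loose*. The weight of a path is the product of its edge weights. A path, and the word it represents, is tight if all its edges are.

**Property 2.** *Suppose that such a graph has at most $V$ vertices and that, between any two vertices:*

- *the tight edges have total weight at most $1$;*
- *the loose edges have total weight at most $\eta$;*
- *the tight paths follow at most $B'$ distinct vertex sequences.*

*If $\eta V^2B'\le1/2$, then the source-to-sink paths that are not tight have total weight at most $2\eta V^2B'^2$.*

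*Proof.* Consider paths with exactly $r\ge1$ loose edges. There are at most $V^{2r}$ choices for the endpoints of those edges. Given these, the loose edges contribute at most $\eta^r$, and each of the $r+1$ tight pieces contributes at most $B'$. Summing $B'(\eta V^2B')^r$ over $r\ge1$ gives the bound. ∎

### 4.4. Two items: norm constraint and exponential decay

**Property 3.** *For each integer $R\ge2$ there is a binary encoding with words of length $O(Rm)$ and $|s^+|\ge n$, such that:*

*(i) for $R=2$, it is $0$-faithful for $\mathbf 1[\ell\le M]$, with an explicit $M$ common to all pairs;*

*(ii) for fixed $\alpha\in(0,1)$ and any $\delta\in(0,1/2)$, it is $\delta$-faithful for $\alpha^\ell$ once $R\ge c_\alpha\log(mB/\delta)$, where $c_\alpha$ depends only on $\alpha$.*

*Proof.* A *segment of size $a$* is the word $0^a1$.

For each position $j\ge1$ of the track, write two segments, of sizes
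$$b_{2j-1}=\begin{cases}2R&\text{if $j$ is open,}\\4R&\text{if $j$ is closed,}\end{cases}\qquad b_{2j}=6R .$$
This gives an infinite word $v$. Let $s^-$ be its first $2m-1$ segments, without the last $1$.

For each step of length $l$ that is not flexible, write $l-1$ segments of size $6R$ and then one of size $4R$. For a flexible step, write segments of sizes $16R$ and $4R$. Let $s^+$ be the concatenation of these $\lambda_n$ segments, without the last $1$.

**The graph.** For any $w$, the word $w1$ factors uniquely into *tokens* $0^c1$ with $c\ge0$. Embed it greedily in $s^+1$ and in $v$. After each token, both embeddings are at the end of a segment. The *state* $(i,h)$ records the numbers of segments consumed in $s^+1$ and in $v$, starting from the source $(0,0)$.

The token $0^c1$ takes $h$ to the least $h'>h$ with $b_{h+1}+\dots+b_{h'}\ge c$, and acts on $i$ in the same way. Draw an edge for each token that fits in the rest of $s^+1$. Add an edge to the sink from each state with $h\ge2m$.

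Since $w\sqsubseteq s^\pm$ if and only if $w1\sqsubseteq s^\pm1$, source-to-sink paths are in bijection with $\mathcal D(s^+,s^-)$. A token increases $h$ by at most $1+c/(2R)$, so reachable states have $h\le9\lambda_n$. Hence there are at most $21m^2$ vertices.

**Excess.** Put $\Psi(h)=b_1+\dots+b_h+R\,\mathbf 1[h\text{ odd}]$. Give a token edge $(i,h)\to(i',h')$ the *excess*
$$\xi=c+1-\bigl(\Psi(h')-\Psi(h)\bigr)+(6R-2)(i'-i).$$
Call it tight if $i'=i+1$ and both $h$ and $h'$ are even.

Let $\Sigma=b_{h+1}+\dots+b_{h'-1}$. A tight edge has $h'\ge h+2$, so $c>\Sigma$ and $\xi=c-\Sigma-1\ge0$. Every token edge has $c\ge\Sigma$, and therefore
$$\xi\ge1-6R+R\,\mathbf 1[h\text{ odd}]+R\,\mathbf 1[h'\text{ odd}]+(6R-2)(i'-i).$$
Thus a loose token edge has $\xi\ge R-1$.

Give the edge from $(i,h)$ to the sink the excess $\Psi(h)-\Psi(2m)+(6R-2)(\lambda_n-i)$. Call it tight if $(i,h)=(\lambda_n,2m)$. Its excess is then $0$. Otherwise it is at least $R-1$, because $\Psi$ increases by at least $3R$ at each index.

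Along the path of $w$, the excesses sum to $|w|-M$, where
$$M=\Psi(2m)-(6R-2)\lambda_n-1 .$$
As $\Psi(2m)=10Rm-2R|O|$, the number $M$ is common to all pairs.

**Tight paths.** From $h=2j$, a tight edge to $2j+2$ has $\Sigma=2R$ if $j+1$ is open, and $\Sigma=4R$ otherwise. An edge to $2j+4$ has $10R\le\Sigma\le14R$. Any longer tight edge would have $\Sigma\ge18R$. The edge exists exactly when the next segment of $s^+1$ has size greater than $\Sigma$. Consequently:

- size $4R$ advances $j$ by one, and only onto an open position;
- size $6R$ advances $j$ by one, without condition;
- size $16R$ advances $j$ by one or two, without condition.

The segments of a step therefore enforce exactly the rule of Definition 3. A tight word exists if and only if a complete walk does. Allowing for a partial step at each end, tight paths between two vertices follow at most $4B$ vertex sequences. Moreover, each allowed move is realized with every excess in $[0..2R-1]$.

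For (i), take $R=2$. A word of $\mathcal D(s^+,s^-)$ has length at most $M$ exactly when all its excesses vanish. Such a word is tight, and every complete walk yields one. So $C=1$ works.

For (ii), give each edge the weight $(1-\alpha)^{i'-i}\alpha^\xi$, taking $i'=\lambda_n$ at the sink. The path of $w$ has weight $\alpha^{|w|}/C$, where $C=\alpha^M(1-\alpha)^{-\lambda_n}$. Parallel token edges have distinct integer excesses. Summing a geometric series shows that the three conditions of Property 2 hold with $\eta=\alpha^{R-1}$ and $B'=4B$.

For the stated $R$, the paths that are not tight thus weigh $O(\alpha^{R-1}m^4B^2)\le\delta$. A complete walk contributes at least $(1-\alpha^{2R})^{\lambda_n}\ge1/2$. ∎

**Example 1.** Take $R=2$, $m=2$ and a single step of length $2$ that is not flexible. If both positions are open, then $s^+=0^{12}1\,0^8$, $s^-=0^41\,0^{12}1\,0^4$ and $M=11$. The word $0^51\,0^5$ is tight and has length $11$. Closing position $2$ lengthens the last run of $s^-$ to $0^8$, and $\mathcal D(s^+,s^-)$ becomes empty.

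### 4.5. Three items: constant and area utilities

With constant utility, length is no longer penalized. A violation must instead reduce the *number* of patterns. Let $Z=\mathtt{bbaa}$ and $R\ge4$. We use the facts
$$\mathcal D\bigl((\mathtt{ab})^R,Z^R\bigr)=\{(\mathtt{ab})^R\},\qquad(\mathtt{ab})^R\sqsubseteq Z^{R+1}.\tag{2}$$
Indeed, $Z^R$ has $2R$ runs of length two and begins with $\mathtt b$, so it does not contain $(\mathtt{ab})^R$. Deleting any letter from $(\mathtt{ab})^R$ leaves at most $2R-1$ runs of length at most two, and these fit in $Z^R$. Hence only one of the exponentially many subsequences of $(\mathtt{ab})^R$ overflows $Z^R$.

**Property 4.** *For each integer $R\ge4$ there is a ternary encoding with words of length $O(Rm)$, with $|s^+|\ge n$, and with no empty tight word. For $\delta\in(0,1/2)$, it is $\delta$-faithful for the constant utility once $R\ge c_0\log(mB/\delta)$, where $c_0$ is an absolute constant.*

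*Proof.* Put
$$X_i=\begin{cases}(\mathtt{ab})^R&\text{if step $i$ is flexible,}\\ Z^{(l_i-1)R-2}&\text{otherwise,}\end{cases}\qquad \gamma_j=\begin{cases}1&\text{if $j$ is open,}\\2&\text{otherwise.}\end{cases}$$
Define the two words, and an infinite extension $v$ of $s^-$, by
$$s^+\mathtt c=\prod_{i=1}^nX_i\,\mathtt{cc},\qquad s^-\mathtt c=\prod_{j=2}^mZ^R\mathtt c^{\gamma_j},\qquad v=\prod_{j\ge2}Z^R\mathtt c^{\gamma_j}.$$

Let $\nu_i=\Phi(X_i)$, $\nu=\Phi((\mathtt{ab})^R)$ and $\theta=2^{2-R}$. Prepending $Z$ or $\mathtt{ab}$ to a word at least doubles $\Phi$, so $\nu_i,\nu\ge1/\theta$. We also use $\Phi(XX')\le\Phi(X)\Phi(X')$.

**The graph.** Factor $w\mathtt c$ uniquely into tokens $\omega\,\mathtt c^e$, where $\omega\in\{\mathtt a,\mathtt b\}^*$, $e\ge1$, and only the first token may have empty $\omega$. Embed greedily in $s^+\mathtt c$ and in $v$.

The state $(i,h)$ records the indices of the two factors in which the last $\mathtt c$ was matched. The source is $(0,1)$. Every token after the first starts with $\mathtt a$ or $\mathtt b$, so the state and the token determine the next state.

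Draw an edge for each token that fits in the rest of $s^+\mathtt c$, allowing empty $\omega$ only at the source. Add an edge to the sink from each state with $h\ge m+1$. Source-to-sink paths are again in bijection with $\mathcal D(s^+,s^-)$.

An edge $(i,h)\to(i',h')$ receives the *gain* and the weight
$$g=(h'-h)-(\lambda_{i'}-\lambda_i),\qquad \frac{\nu^{g}}{\nu_{i+1}\cdots\nu_{i'}},$$
where $(i',h')=(n,m+1)$ is used for edges to the sink. Every source-to-sink path has weight $1/C$, with $C=\nu^{\lambda_n-m}\prod_i\nu_i$. By Property 1(i), $C$ is common to all pairs.

The edge from $(n,m+1)$ to the sink has weight $1$ and is declared tight. The other edges to the sink have negative gain, hence weight at most $\theta$, and are loose.

**Bounding the gain.** Suppose that $\omega$ ends in factor $i_1$ of $s^+\mathtt c$ and in factor $h_1$ of $v$. For empty $\omega$, put $i_1=i+1$ and $h_1=h+1$. Then $e$ equals $2(i'-i_1)+1$ or $2(i'-i_1)+2$. As all steps have length at least two,
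$$h'-h_1\le e-1\le\lambda_{i'}-\lambda_{i_1}+1.\tag{3}$$

Call the token *special* if step $i+1$ is flexible and $\omega=X_{i+1}$. In this case $i_1=i+1$ and, by (2), $h_1-h=2=l_{i+1}$. Call all other tokens *ordinary*. They satisfy
$$h_1-h\le\lambda_{i_1}-\lambda_i-(i_1-i).\tag{4}$$

If $X_{i+1}\cdots X_{i_1}$ consists of one flexible factor, (4) follows from (2). Otherwise, replace each flexible factor by its supersequence $Z^{R+1}$. Compared with $Z^{(l_r-1)R}$, a flexible factor then has one extra copy of $Z$, and any other factor has two fewer. Flexible factors are not consecutive, so they are at most twice as numerous as the others. Hence $X_{i+1}\cdots X_{i_1}$ embeds in $\sum_{r=i+1}^{i_1}(l_r-1)$ copies of $Z^R$, which gives (4).

Combining these bounds with (3),
$$g\le1-(i_1-i)\ \text{ for ordinary tokens},\qquad g\le1\ \text{ for special tokens}.\tag{5}$$
In particular, reachable states have $h\le1+\lambda_n+n$, so there are at most $21m^2$ vertices. Call a token edge tight if $i'=i+1$ and equality holds in (5).

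**Loose edges.** Fix the initial state, $i_1$ and $i'$. There are at most $2\nu_{i+1}\cdots\nu_{i_1}$ ordinary tokens. By (5), their total weight is at most
$$2\,\theta^{i_1-i-1}\,\theta^{i'-i_1}=2\theta^{i'-i-1}.$$
For a given $i'$, there are at most two special tokens. They satisfy the same bound, because $\nu_{i+1}=\nu$ when they exist.

If $i'\ge i+2$, summing over $i_1$ gives total weight at most $2(n+1)\theta$. If $i'=i+1$, loose tokens have gain at least one below the bound (5), so they weigh at most $4\theta$ in total. We may therefore take $\eta=2(n+1)\theta$.

**Tight edges.** Equality in (5) with $i'=i+1$ means that $e=2$, that $h_1$ is open, and that
$$h_1-h=l_{i+1}-1\ \text{ (ordinary)}\qquad\text{or}\qquad h_1-h=l_{i+1}\ \text{ (special)}.$$
Then $h'=h_1+1$. In terms of $j=h-1$, these are exactly the moves of Definition 3. So tight paths between two vertices follow at most $B$ vertex sequences, and a tight word yields a complete walk. A tight word is nonempty, because its last token has $e=2$.

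An allowed lengthened step is realized by one special token, of weight $1$. For an allowed step that is not lengthened, the total weight is the fraction of $\omega\in\phi(X_{i+1})$ that give an ordinary token with $h_1-h=l_{i+1}-1$. This fraction lies in $[1-\theta,1]$:

- For a flexible step, only the empty word and $(\mathtt{ab})^R$ can fail, and $\nu\ge2^R$.
- For any other step, only subsequences of $Z^{(l_{i+1}-2)R}$ can fail. The word $X_{i+1}$ has $R-2$ more copies of $Z$, so their proportion is at most $2^{-(R-2)}$.

For the stated $R$, a complete walk thus contributes at least $(1-\theta)^n\ge1/2$. By Property 2, the paths that are not tight weigh $O(2^{-R}m^5B^2)\le\delta$. ∎

Tight words are nonempty, and every word of $\mathcal D(s^+,s^-)$ has length at most $L$. The same encoding is therefore $\delta L$-faithful for the area utility $f(\ell)=\ell$.

### 4.6. Theoretical analysis of sampling

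*Proof of Theorem 1.* Suppose that a sampler with the stated time bound exists. We may assume $\varepsilon\le1$. Let $F$ have $k$ variables and $z\ge k$ leaves. After adding $O(1)$ unused variables, write
$$k=k^++k^-+2k_0,\qquad k^\pm=\lfloor\sigma^\pm k_0\rfloor .$$
Apply Property 1 with $k^\pm$ variables in $\chi^\pm$. Encode the $2^{k^+}$ schedules as $\mathcal S^+$ and the $2^{k^-}$ tracks as $\mathcal S^-$. Use Property 3 in cases (a) and (b), and Property 4 in case (c).

In case (a), take $R=2$ and the corresponding $M$. In the other cases, choose $R=z^{O(1)}$ so that the encoding is $(2^{-k}/200)$-faithful for $f$. This is possible because $\log(mB)=z^{O(1)}$ and $L=O(Rm)$. In every case $N\le L\le Nz^{O(1)}$, so $|\mathcal S^\pm|\le L^{\sigma^\pm}$.

Run the following test.

1. Run the sampler, stopping it at ten times its expected time bound. Let $w$ be its output.
2. Choose $s^+$ uniformly among the positive words that contain $w$. Independently, choose $s^-$ uniformly among the negative words that do not.
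3. Accept if $w$ is tight for $(s^+,s^-)$. Reject otherwise, or if an earlier step failed.

Tightness is checked by following the two greedy embeddings. If $F$ is unsatisfiable, no pair has a tight word and the test rejects.

Suppose that $F$ is satisfiable. With an exact sampler that is never stopped, the triple $(s^+,s^-,w)$ has probability proportional to
$$f(|w|)\,\mathbf 1[w\in\mathcal D(s^+,s^-)].$$
Tight triples have total utility at least $C/2$. There are at most $2^k$ pairs, so the other triples have total utility at most $C/200$. The ideal test thus fails with probability at most $1/100$.

The sampler's error adds at most $1/2$, and stopping it adds at most $1/10$. So the test accepts with probability greater than $1/3$, and three repetitions decide satisfiability with bounded error.

Building and scanning the datasets takes time
$$(2^{k^+}+2^{k^-})Nz^{O(1)}\le2^{k-k_0}z^{O(1)}.$$
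The sampler takes $2^{k-\varepsilon k_0}z^{O(1)}$. Since $k_0\ge k/(2+\sigma^++\sigma^-)$, this contradicts the hypothesis.

In case (a), $q_f$ is nonzero exactly when $F$ is satisfiable, which proves the last assertion. ∎

The upper bound combines standard ideas: recursive generation with floating-point weights [18] and a rejection step that corrects the approximation [17].

*Proof of Theorem 2.* For each pair, form the automaton whose states $(i,j)$ are the positions of the greedy embeddings in $s^+$ and $s^-$. Put $j=\infty$ once the second embedding fails, and accept exactly these states. The automaton is deterministic and acyclic, has $O(L^2)$ transitions, and recognizes $\mathcal D(s^+,s^-)$. Breadth-first search finds a shortest accepted word, which settles case (a).

For the constant and area utilities, put $\alpha=1$. For area, also double the states so that an accepting path marks exactly one of its letters. Each accepted $w$ then has $|w|$ accepting paths.

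In reverse topological order, compute for each state $x$ a value $W(x)$ that lies between $1$ and $1+1/L$ times
$$\mathbf 1[x\text{ accepts}]+\alpha\sum_{x\to y}W(y).$$
Upward-rounded floating-point numbers of $O(\log L)$ bits suffice.

Draw a pair with probability proportional to the value $W$ of its initial state. At state $x$, stop with probability $\mathbf 1[x\text{ accepts}]/W(x)$, and follow $x\to y$ with probability $\alpha W(y)/W(x)$. With the remaining probability, restart from the choice of the pair.

The probabilities telescope, so a trial returns each triple $(s^+,s^-,w)$ with $w\in\mathcal D(s^+,s^-)$ with probability proportional to $f(|w|)$. The output is therefore exact. Initial values exceed the true totals by a factor at most $(1+1/L)^{L+1}\le4$, so at most four trials are needed on average.

Written exactly, each $W(x)$ has $O(L)$ bits. A trial thus costs $\tilde O(|\mathcal S^+||\mathcal S^-|L+L^2)$ in expectation, and computing the values $W$ costs $\tilde O(|\mathcal S^+||\mathcal S^-|L^2)$. ∎

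## 5. Discussions and Possible Extensions

**Indirect samplers.** Theorem 1 places no restriction on the method. Coupling from the past may save memory, or save time on favorable data. Under the hypothesis, it cannot save a polynomial factor in the worst-case time to the first pattern. The theorem does not bound the cost of later draws.

**Squared frequency.** Section 6 of [1] treats squared frequency and discriminativity together, but the two measures behave differently. For squared frequency, one can draw $w$ by weighted frequency and accept it with probability $\mathit{freq}(w,\mathcal S)/|\mathcal S|$. This takes at most $|\mathcal S|$ draws and dataset scans on average, with no dynamic program on pairs of sequences.

**Remaining gaps.** The hard instances of case (a) have $M=\Theta(L)$. Some growth of $M$ is necessary, since for constant $M$ and a fixed alphabet all patterns can be enumerated. For a maximum norm, we have matched the lower bound only for finding a pattern, and sampling may be harder. We also leave open whether two items suffice in case (c).

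## 6. Conclusion

Under the Formula-SAT Hypothesis, the product of the sizes of the two datasets is an unavoidable worst-case cost of discriminative sequential pattern sampling, up to subpolynomial factors. This holds on two or three items and for samplers with large error. On fixed alphabets, the bound is attained for the constant, area and decay utilities. The same construction gives a conditional separation between inclusion and equality of the bounded-length subsequences of two binary words.

## References

[1] L. Diop, C. T. Diop, A. Giacometti, D. Li, and A. Soulet, "Sequential pattern sampling with norm-based utility," *Knowledge and Information Systems*, 2020.

[2] M. Boley, C. Lucchese, D. Paurat, and T. Gärtner, "Direct local pattern sampling by efficient two-step random procedures," in *Proc. of KDD*, 2011.

[3] M. Boley, S. Moens, and T. Gärtner, "Linear space direct pattern sampling using coupling from the past," in *Proc. of KDD*, 2012.

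[4] E. Egho, C. Raïssi, T. Calders, N. Jay, and A. Napoli, "On measuring similarity for sequences of itemsets," *Data Mining and Knowledge Discovery*, vol. 29, 2015.

[5] L. Diop, M. Plantevit, and A. Soulet, "RPS: A generic reservoir patterns sampler," arXiv:2411.00074, 2024.

[6] J.-J. Hébrard, "An algorithm for distinguishing efficiently bit-strings by their subsequences," *Theoretical Computer Science*, vol. 82, 1991.

[7] P. Gawrychowski, M. Kosche, T. Koß, F. Manea, and S. Siemer, "Efficiently testing Simon's congruence," in *Proc. of STACS*, 2021.

[8] M. Kosche, T. Koß, F. Manea, and S. Siemer, "Combinatorial algorithms for subsequence matching: A survey," arXiv:2208.14722, 2022.

[9] J. D. Day, M. Kosche, F. Manea, and M. L. Schmid, "Subsequences with gap constraints: Complexity bounds for matching and analysis problems," arXiv:2206.13896, 2022.

[10] J. F. Groote and J. Martens, "A quadratic lower bound for simulation," arXiv:2411.14067, 2024.

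[11] A. Abboud, A. Backurs, and V. Vassilevska Williams, "Tight hardness results for LCS and other sequence similarity measures," in *Proc. of FOCS*, 2015.

[12] K. Bringmann and M. Künnemann, "Quadratic conditional lower bounds for string problems and dynamic time warping," in *Proc. of FOCS*, 2015.

[13] A. Abboud, T. D. Hansen, V. Vassilevska Williams, and R. Williams, "Simulating branching programs with edit distance and friends," in *Proc. of STOC*, 2016.

[14] A. Abboud and K. Bringmann, "Tighter connections between Formula-SAT and shaving logs," in *Proc. of ICALP*, 2018.

[15] K. Bringmann, "Why walking the dog takes time: Fréchet distance has no strongly subquadratic algorithms unless SETH fails," in *Proc. of FOCS*, 2014.

[16] M. Kundu, F. Panolan, S. Saurabh, J. Xue, and M. Zehavi, "After ETH: Foundations of subexponential parameterized algorithms," arXiv:2612.03668, 2026.

[17] M. Jerrum, L. Valiant, and V. Vazirani, "Random generation of combinatorial structures from a uniform distribution," *Theoretical Computer Science*, vol. 43, 1986.

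[18] A. Denise and P. Zimmermann, "Uniform random generation of decomposable structures using floating-point arithmetic," *Theoretical Computer Science*, vol. 218, 1999.
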